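\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{Order Statistics with Unspecified Exponential Shifts:
Non-Logistic Solutions and Sharp Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each order statistic of a logistic sample of size $n$ recovers the parent law when a suitable linear combination of $n-1$ independent exponential variables is added to it. We show that, if the coefficients and their number are left unspecified, three non-logistic laws have this property for every order statistic of every sample size. If a non-degenerate, non-logistic law has it for all order statistics of one sample size $n\ge 2$, then each shift has at least $2(n-1)$ terms, and at least $3(n-1)$ if the law is symmetric. Both bounds are attained. For $n\ge 3$, any such law other than these three, up to location and scale, needs at least $4(n-1)$ terms.
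\end{abstract}

\section{Discussion of Main Results}

Let $L$ be a standard logistic variable, with cumulative distribution function (c.d.f.)
\[
\Lambda(x)=\frac{e^x}{1+e^x},\qquad -\infty<x<\infty .
\]
For a random variable $X$ with c.d.f. $F$, write $X_{1,n}\le\ldots\le X_{n,n}$ for the order statistics of $n$ independent copies of $X$. The letters $E_j$ and $E'_j$ denote standard exponential variables, and all summands in a distributional equality are independent. Ahsanullah, Yanev, and Onica \cite{AYO12} proved that the standard logistic law satisfies
\be \label{ayo}
X\eqd X_{k,n}+\sum_{j=1}^{n-k}\frac{E_j}{j}-\sum_{j=1}^{k-1}\frac{E'_j}{j},\qquad 1\le k\le n .
\ee
They also proved that, under analyticity assumptions and $F(0)=1/2$, one such identity with $k<n$ characterizes it.

Earlier cases are due to George and Mudholkar \cite{GM81}, for the median of three observations, and to Lin and Hu \cite{LH08}, for the minimum. Hu and Lin \cite{HL18} later weakened the assumptions for the minimum and treated identities between order statistics of different sample sizes. In these results the coefficients of the shift are prescribed, up to a common factor. Free coefficients appear in Zykov and Nevzorov \cite{ZN11} and in Ahsanullah, Nevzorov, and Yanev \cite{ANY10}, for identities with at most one exponential variable on each side.

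How far does the characterization survive when the coefficients in (\ref{ayo}) are unknown? Consider the identity
\be \label{id}
X\eqd X_{k,n}+\sum_{j=1}^{N_{k,n}}c_jE_j ,
\ee
where the number $N_{k,n}$ and the nonzero real numbers $c_j=c_j(k,n)$ are unspecified. We say that $F$ has {\it property $S_n$} if (\ref{id}) holds for each $k=1,\ldots,n$. Thus we use more identities than \cite{AYO12}, but prescribe no coefficients and assume no regularity of $F$. The laws of $\theta X+\mu$, where $\theta>0$, form the {\it type} of $X$, and $S_n$ depends only on the type.

Our first theorem shows that even all the identities (\ref{id}) together do not characterize the logistic type.

\vspace{0.5cm}{\bf Theorem 1}\ {\it Let $X$ be distributed as $L$, $L_{1,2}$, $L_{2,2}$, or $L_{2,3}$, that is, let $F$ be
\be \label{four}
\Lambda,\qquad 2\Lambda-\Lambda^2,\qquad \Lambda^2,\qquad\mbox{or}\qquad 3\Lambda^2-2\Lambda^3 ,
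\ee
and put $m=1,2,2,3$, respectively. Then $F$ has property $S_n$ for every $n\ge 2$, and $N_{k,n}=m(n-1)$.}

\vspace{0.3cm}For instance, $F=\Lambda^2$ satisfies
\begin{eqnarray*}
X&\eqd& X_{1,3}+E_1+E_2/2-E_3/5-E_4/12\\
 &\eqd& X_{2,3}+E_1-E_2/2-E_3/3-E_4/10\\
 &\eqd& X_{3,3}-E_1/2-E_2/3-E_3/4-E_4/5 .
\end{eqnarray*}
For $F=3\Lambda^2-2\Lambda^3$, the shift of the median $X_{k,2k-1}$ is a sum of $3(k-1)$ Laplace variables. When $k=2$ their rates are $2$, $3$, and $\sqrt{70}$. In all four cases $P(e^X\le x)$ is a rational function, so the analyticity assumptions of \cite{AYO12} are met.

The second theorem shows that these examples have the shortest possible shifts.

\vspace{0.5cm}{\bf Theorem 2}\ {\it Fix $n\ge 2$ and let $F$ be a non-degenerate c.d.f. with property $S_n$. Then there is an integer $m\ge 1$, depending only on $F$, such that
\[
N_{1,n}=\ldots=N_{n,n}=m(n-1).
\]
Moreover, $m=1$ if and only if $F$ is of logistic type, and $m$ is odd if $F$ is symmetric.}

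\vspace{0.3cm}Theorems 1 and 2 combine as follows.

\vspace{0.5cm}{\bf Corollary}\ {\it Fix $n\ge 2$. A non-degenerate $F$ is of logistic type if and only if it has property $S_n$ and $N_{k,n}<2(n-1)$ for some $k$. For symmetric $F$, the bound can be replaced by $3(n-1)$. Neither bound can be increased.}

\vspace{0.3cm}Next we describe the solutions with longer shifts.

\vspace{0.5cm}{\bf Theorem 3}\ {\it Let $F$ be non-degenerate, and let $m$ be as in Theorem 2.

(i) If $F$ has property $S_n$ for some $n\ge 3$, and $m\le\max\{3,n-1\}$, then $F$ is of the type of $G(\Lambda)$, where $G$ is a real polynomial of degree $m$.

(ii) If $F$ has property $S_n$ for infinitely many $n$, then there is a set $J$ of $m-1$ nonzero integers such that $X$ is of the type of
\[
\lim_{R\to\infty}\ \sum_{0<|j|\le R,\ j\notin J}\frac{E_j}{j}\qquad\mbox{(limit in distribution)}.
\]
In particular, there are at most countably many such types.}

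\vspace{0.3cm}The laws (\ref{four}) correspond to $J=\emptyset$, $\{1\}$, $\{-1\}$, and $\{-1,1\}$. Part (i) leads to a characterization of these four laws by a single sample size.

\vspace{0.5cm}{\bf Theorem 4}\ {\it Fix $n\ge 3$. A non-degenerate $F$ has property $S_n$, with $N_{k,n}<4(n-1)$ for some $k$, if and only if it is of one of the four types (\ref{four}).}

\vspace{0.3cm}{\bf Remark}\ Theorem 4 fails for $n=2$. For each $c\ge2$, the equation $F''-cF'+F(1-F)=0$ has a solution increasing from $0$ to $1$ (Kolmogorov et al. \cite{KPP37}). We check in Section 6 that these solutions give a continuum of types with property $S_2$ and $m=2$. One of them is the type of $\Lambda^2$, the explicit wave found by Ablowitz and Zeppetella \cite{AZ79}.

\vspace{0.3cm}Finally, the countability in Theorem 3(ii) is lost as soon as one term of the shift may be omitted at random.

\vspace{0.5cm}{\bf Theorem 5}\ {\it The c.d.f.'s $F=(1-w)\Lambda^2+w\Lambda^3$, $0<w\le 1/4$, are of distinct types. For all $n\ge2$ and $1\le k\le n$, each of them satisfies
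\[
X\eqd X_{k,n}+c_0\,\delta E_0+\sum_{j=1}^{3(n-1)}c_jE_j
\]
with real $c_j$ and a Bernoulli variable $\delta$ independent of all other variables. The $c_j$ and the law of $\delta$ depend on $k$, $n$, and $w$.}

\vspace{0.3cm}Section 2 translates (\ref{id}) into a statement about polynomials and gives a criterion for their zeros to be real. Theorems 1--5 are then proved in Sections 3--7, in this order.

\section{Preliminaries}

Let $\phi$ and $\phi_{k,n}$ be the characteristic functions (ch.f.'s) of $X$ and $X_{k,n}$, and let $D$ denote differentiation. The c.d.f. of $X_{k,n}$ is
\be \label{beta}
F_{k,n}=B_{k,n}(F),\qquad B_{k,n}(v)=k\binom nk\int_0^v t^{k-1}(1-t)^{n-k}dt .
\ee
Each $B_{k,n}$ has degree $n$. The polynomials $B_{1,n},\ldots,B_{n,n}$ form a basis of the polynomials of degree at most $n$ that vanish at $0$.

Identity (\ref{id}) is equivalent to
\be \label{cf}
\phi_{k,n}(t)=P_{k,n}(it)\phi(t),\qquad P_{k,n}(s)=\prod_j(1-c_js).
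\ee
In other words, it asks that $\phi_{k,n}/\phi$ be a polynomial in $s=it$ with only real zeros. Since $\phi\ne0$ near the origin, $F$ determines $P_{k,n}$ and its degree $N_{k,n}$.

We now turn to polynomials in $\Lambda$. As $\Lambda'=\Lambda(1-\Lambda)$, the derivative $D^j\Lambda$ is a polynomial in $\Lambda$ of degree $j+1$ with no constant term. Hence, for each real polynomial $G$ of degree $d\ge1$ with $G(0)=0$, there is a unique polynomial $T_G$ such that
\be \label{T}
G(\Lambda)=T_G(-D)\Lambda .
\ee
It has degree $d-1$ and depends linearly on $G$. Applying $T_G(-D)$ to the geometric series for $\Lambda$, we get
\be \label{series}
G(\Lambda(x))=
\begin{cases}
\displaystyle\sum_{j\ge1}(-1)^{j-1}T_G(-j)e^{jx}, & x<0,\\[3mm]
\displaystyle T_G(0)-\sum_{j\ge1}(-1)^{j-1}T_G(j)e^{-jx}, & x>0 .
\end{cases}
\ee
In particular,
\be \label{values}
T_G(-1)=G'(0),\qquad T_G(0)=G(1),\qquad T_G(1)=G'(1).
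\ee
Integration by parts and the formula $Ee^{sL}=\pi s/\sin\pi s$ give
\be \label{mgf}
\int_{-\infty}^\infty e^{sx}\,dG(\Lambda(x))=T_G(s)\frac{\pi s}{\sin\pi s},\qquad |{\rm Re}\,s|<1 .
\ee

The next lemma is in the spirit of Brenti's \cite{Br89} results on real zeros and factorial bases. It rests on Descartes' rule for power series (P\'olya and Szeg\H{o} \cite{PS76}, Part V, Chapter 1): if a real power series converges in the unit disc and is not identically zero, then the number of its zeros in $(0,1)$, with multiplicity, is at most the number of sign changes of its coefficients.

\vspace{0.5cm}{\bf Lemma 1}\ {\it If all zeros of $G'$ are real and none lies in $(0,1)$, then all zeros of $T_G$ are real.}

\vspace{0.3cm}{\bf Proof}. By continuity, we may assume that $G'(0)G'(1)\ne0$. Let $G'$ have $d_-$ zeros in $(-\infty,0)$ and $d_+$ zeros in $(1,\infty)$, so that $d_-+d_+=d-1$. Differentiating the first line of (\ref{series}) and setting $\eta=-e^x$, we obtain
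\[
\frac1{(1-\eta)^2}\,G'\left(\frac{\eta}{\eta-1}\right)=\sum_{j\ge1}jT_G(-j)\eta^{j-1},
\]
first for $-1<\eta<0$ and then for $|\eta|<1$. The left-hand side has $d_-$ zeros in $(0,1)$. Therefore the sequence $T_G(-1),T_G(-2),\ldots$ changes sign at least $d_-$ times, and $T_G$ has at least $d_-$ negative zeros.

By (\ref{series}), replacing $G(u)$ with $G(1)-G(1-u)$ replaces $T_G(s)$ with $T_G(-s)$. Thus $T_G$ also has at least $d_+$ positive zeros. This accounts for all its $d-1$ zeros.

\section{The Examples: Proof of Theorem 1}

Write $F=G(\Lambda)$, where $\deg G=m$. The four cases are listed below. The last column follows from (\ref{values}).
\[
\begin{array}{c|c|c|c}
G & 1-G & G' & T_G\\ \hline
u & 1-u & 1 & 1\\
u(2-u) & (1-u)^2 & 2(1-u) & 1-s\\
u^2 & (1-u)(1+u) & 2u & 1+s\\
u^2(3-2u) & (1-u)^2(1+2u) & 6u(1-u) & 1-s^2
\end{array}
\]
By (\ref{beta}), we have $F_{k,n}=H(\Lambda)$, where $H=B_{k,n}\circ G$ has degree $mn$ and
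\be \label{H}
H'=k\binom nk G^{k-1}(1-G)^{n-k}G'.
\ee
The table shows that $H'$ has only real zeros, none in $(0,1)$. By Lemma 1, $T_H$ has only real zeros.

The zeros of $T_G$ are simple and belong to $\{-1,1\}$. Since $G'$ divides $H'$, (\ref{values}) shows that they are zeros of $T_H$ as well. Hence $P_{k,n}=T_H/T_G$ is a polynomial of degree $m(n-1)$ with only real zeros, and $P_{k,n}(0)=1$. Now (\ref{mgf}) yields (\ref{cf}), which proves the theorem.

\section{The Lower Bound: Proof of Theorem 2}

We compare the identities through the growth of $F$ in the complex plane.

\vspace{0.5cm}{\bf Lemma 2}\ {\it Let a non-degenerate $F$ satisfy (\ref{id}) with $k=n\ge2$. Then $F$ extends to a bounded holomorphic function in a horizontal strip about the real axis. In all relations
\be \label{rel}
B(F)=Q(D)F,
\ee
where $B$ and $Q$ are polynomials and $\deg B\ge2$, we have $\deg Q\ge1$, and the ratio $(\deg B-1)/\deg Q$ has the same value.}

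\vspace{0.3cm}{\bf Proof}. Since $F^n\ne F$, the shift has at least one term. If $g$ is bounded and $c\neq 0$, then $g_c(x)=Eg(x-cE_1)$ is bounded and Lipschitz, and $g_c+cg_c'=g$ almost everywhere. So convolution with the shift adds one bounded derivative. By induction, $F$ has bounded derivatives of all orders, and $F^n=P_{n,n}(-D)F$. This is a differential equation with polynomial nonlinearity and constant leading coefficient. Its initial data along the real axis are bounded, so Cauchy's existence theorem gives the extension to a strip.

Let $h_0\le\infty$ be the supremum of those $h$ for which $F$ has a bounded holomorphic extension to $|{\rm Im}\,z|<h$. For $h<h_0$ put
\[
K_i=\sup_{|{\rm Im}\,z|\le h}|F^{(i)}(z)|<\infty,\qquad K=K_0\ge1 .
\]
The constants below do not depend on $h$.

Consider a relation (\ref{rel}), with $l=\deg B$ and $d=\deg Q$. We have $d\ge1$, because $F$ takes infinitely many values. The relation holds throughout the strip, so $K_d\le C(K^l+\sum_{i<d}K_i)$. The Landau--Kolmogorov inequality, applied on horizontal lines, gives
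\[
K_i\le CK^{1-i/d}K_d^{i/d},\qquad 0<i<d .
\]
With Young's inequality, these bounds yield $K_d\le CK^l$, and hence
\be \label{growth}
K_i\le C_iK^{1+i\kappa},\qquad \kappa=\frac{l-1}{d},
\ee
for $i\le d$. Differentiating (\ref{rel}) repeatedly extends (\ref{growth}) to all $i$.

Next, $K\to\infty$ as $h\uparrow h_0$. Otherwise each $K_i$ stays bounded, by (\ref{growth}). If $h_0<\infty$, Cauchy's theorem then extends $F$ boundedly to a wider strip. If $h_0=\infty$, Liouville's theorem makes $F$ constant. Both are impossible.

Finally, take a second relation, with degrees $\tilde l$ and $\tilde d$. By (\ref{growth}),
\[
K^{\tilde l}\le C\left(K^{\tilde l-1}+K^{1+\tilde d\kappa}\right).
\]
Letting $K\to\infty$, we get $(\tilde l-1)/\tilde d\le\kappa$. Interchanging the two relations gives equality.

\paragraph{Proof of Theorem 2.}
By Lemma 2, $F$ is smooth, and (\ref{id}) gives $B_{k,n}(F)=P_{k,n}(-D)F$ for every $k$. Taking linear combinations, we find polynomials $Q_j$ such that
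\be \label{powers}
F^j=Q_j(D)F,\qquad 2\le j\le n,
\ee
and $\phi_{j,j}(t)=Q_j(-it)\phi(t)$. In particular, $Q_j(0)=1$, and $F$ determines $Q_j$. Put $m=\deg Q_2$. By Lemma 2,
\be \label{degrees}
m\ge1,\qquad \deg Q_j=m(j-1),\qquad N_{k,n}=m(n-1).
\ee
If $m=1$, then $F(1-F)=\theta F'$ for a constant $\theta$, necessarily positive, so $F$ is of logistic type. The converse is contained in Theorem 1.

If $F$ is symmetric, take its center at $0$. Then $\phi$ is even and $\phi_{1,2}(t)=\phi_{2,2}(-t)$. The equality $\phi_{1,2}+\phi_{2,2}=2\phi$ becomes $Q_2(s)+Q_2(-s)=2$. Therefore $m$ is odd.

\section{Proof of Theorem 3}

Uniqueness of the Laurent series at a pole was used by Eremenko \cite{Er06} to find the meromorphic solutions of a differential equation, and we borrow this idea. In our situation $F$ is not known to be meromorphic. We deduce this from the fact that it solves several equations at once.

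\paragraph{Proof of part (i).}
Let $q_j$ be the leading coefficient of $Q_j$.

\vspace{0.2cm}{\it Step 1. The field ${\cal K}=\mathbb C(F,F',\ldots,F^{(m-1)})$ has transcendence degree one.}

Each $a=(a_0,\ldots,a_{m-1})\in\mathbb C^m$ determines a formal power series $f$ with $f^2=Q_2(D)f$ and $f^{(i)}(0)=a_i$. Its coefficients are polynomials in $a$. Hence the set $Z$ of those $a$ for which $f$ solves all the equations (\ref{powers}) is algebraic. It contains $(F(x),\ldots,F^{(m-1)}(x))$ for every real $x$, so it suffices to prove that $\dim Z\le1$. A bounded complex algebraic set is finite. Thus it is enough to show that each set $Z\cap\{a_0={\rm const}\}$ is bounded.

Suppose that $\rho=\max_i|a_i|^{1/(m+i)}\to\infty$ along a sequence in such a set. The series $y_\rho(z)=\rho^{-m}f(z/\rho)$ satisfy
\[
y_\rho^j=\rho^{-m(j-1)}Q_j(\rho D)y_\rho,\qquad \max_{i<m}|y_\rho^{(i)}(0)|=1,\qquad y_\rho(0)\to0 .
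\]
Along a subsequence, their first $m$ coefficients converge. By the equation with $j=2$, so do all the others. In view of (\ref{degrees}), the limit is a nonzero series $y$, vanishing at $0$ to some order $\nu\ge1$, with $y^j=q_jy^{(m(j-1))}$ for $2\le j\le n$. Consequently,
\be \label{limit}
q_{n-1}y^n=q_n(y^{n-1})^{(m)} .
\ee
If $(n-1)\nu\ge m$, the two sides vanish to the different orders $n\nu$ and $(n-1)\nu-m$, a contradiction.

The only remaining case is $m=n=3$ and $\nu=1$. After multiplying $y$ by a constant, we have $y'''=y^2$, and (\ref{limit}) reduces to $y'y''=cy^3$ for some $c$. Thus $y''$ vanishes to order at least $3$. Differentiation gives $(y'')^2=(3c-1)y^2y'$, and $y^2y'$ vanishes to order exactly $2$. Hence $c=1/3$ and $y''=0$. Then $y^2=y'''=0$, again a contradiction.

\vspace{0.2cm}{\it Step 2. The poles.}

By Step 1, ${\cal K}$ is the field of meromorphic functions on a compact Riemann surface ${\cal C}$. It is closed under $D$, which therefore acts as a meromorphic vector field on ${\cal C}$. Now let $f$ denote $F$ regarded as a function on ${\cal C}$. We claim that $D$ is holomorphic and that $f$ has exactly one pole, of order $m$.

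At a zero of $D$, the function $f$ is finite. Indeed, there $D$ does not raise the order of a pole, whereas $f^2=Q_2(D)f$.

At any other point, the one-form dual to $D$ is holomorphic. Integrating it, we find a local coordinate $\tau$ and an integer $l\ge1$ such that $D=d/dz$, where $z=\tau^l$. Expand $f$ in fractional powers of $z$. If only integer powers occur, then the same is true of every element of ${\cal K}$. Since ${\cal K}$ contains a local coordinate, this forces $l=1$, so that $D$ is holomorphic at the point. We check that only integer powers occur.

Suppose first that $f$ is finite at the point, and let $r$ be the least non-integer exponent in its expansion. Then $Q_2(D)f$ contains $z^{r-m}$, while $f^2$ has no non-integer exponent below $r$. So no such $r$ exists.

Suppose next that $f$ has a pole. Comparing leading terms in (\ref{powers}), we find that $f=cz^{-m}+\ldots$, where
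\be \label{lead}
c^{j-1}=(-1)^{m(j-1)}q_j\prod_{i=m}^{jm-1}i,\qquad j=2,3 .
\ee
In particular, $c$ is determined. Assume that two fractional power series with this leading term solve the equations with $j=2,3$, and that their difference has leading exponent $r-m$, where $r>0$. Subtract the equations and compare the coefficients of $z^{r-jm}$. Using (\ref{lead}), we get $\prod_{i=m}^{jm-1}(1-r/i)=j$ for $j=2,3$, that is,
\[
\prod_{i=m}^{2m-1}\left(1-\frac ri\right)=2,\qquad \prod_{i=2m}^{3m-1}\left(1-\frac ri\right)=\frac32 .
\]
Some factor of the second product exceeds $1$ in modulus, so $r>4m$. But then every factor of the first product exceeds $1$ in modulus, and the one with $i=m$ exceeds $3$. This is impossible.

Thus the expansion at a pole is unique. It is therefore unchanged by $\tau\mapsto e^{2\pi i/l}\tau$, and so contains only integer powers of $z$. At two poles, every element of ${\cal K}$ would have the same expansion, so the two points coincide. As $f$ is not constant, the claim follows.

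\vspace{0.2cm}{\it Step 3. The surface is a sphere.}

The elements of ${\cal K}$ are meromorphic in a strip about the real axis. This defines a holomorphic map $\gamma$ from the strip to ${\cal C}$, which is a trajectory of $D$ and satisfies $F=f\circ\gamma$. The sets $f^{-1}(0)$ and $f^{-1}(1)$ are finite. Hence $\gamma(x)$ tends to a point of the first as $x\to-\infty$, and to a point of the second as $x\to\infty$. Both limits are zeros of $D$.

A nonzero holomorphic vector field on a compact surface of genus $g$ has $2-2g$ zeros. So ${\cal C}$ is a sphere and $D$ has no further zeros. Choose a coordinate $u$ that equals $0$ and $1$ at the two limits and $\infty$ at the pole of $f$. Then $f=G(u)$ is a polynomial of degree $m$, and $D=\lambda u(1-u)\,d/du$. It follows that
\[
F(x)=G(\Lambda(\lambda x+\omega)),\qquad \lambda,\omega\in\mathbb C,\quad {\rm Re}\,\lambda>0 .
\]
The poles of $F$ are the points $((2j+1)\pi i-\omega)/\lambda$, $j\in\mathbb Z$. This set is invariant under conjugation, so $\lambda>0$ and ${\rm Im}\,\omega\in\pi\mathbb Z$. It contains no real point, so ${\rm Im}\,\omega\in2\pi\mathbb Z$. We may therefore take $\omega$ real, and then $G$ is real. This proves (i).

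\paragraph{Proof of part (ii).}
By (i), we may assume that $F=G(\Lambda)$. Let $M(s)=T_G(s)\pi s/\sin\pi s$. Now (\ref{powers}) holds for all $j$. Hence, for each $k$, the function $M_k(s)=E\exp(sX_{k,2k-1})$ is the product of $M(s)$ and a polynomial, throughout $|{\rm Re}\,s|<k$.

The density of $X_{k,2k-1}$ is at most $k(4F(1-F))^{k-1}F'$. Moreover, $F(1-F)=O(e^{-|x|})$, and $4F(1-F)$ is bounded away from $1$ outside any neighborhood of the median $x_0$ of $F$. Therefore $M_k(s)\to e^{sx_0}\ne0$ for each complex $s$, and $M$ can have no zeros.

It follows that the $m-1$ zeros of $T_G$ are simple and are nonzero integers. Denote their set by $J$. Euler's product for the sine gives
\[
M(s)=\lim_{R\to\infty}\prod_{0<|j|\le R,\ j\notin J}\left(1-\frac sj\right)^{-1},
\]
which proves (ii).

\section{Short Shifts: $m=2$ and $m=3$}

\paragraph{Proof of Theorem 4.}
The four types have the stated property by Theorem 1. Conversely, the assumptions give $m\le3$. By Theorem 3(i), we may take $F=G(\Lambda)$ with
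\[
T(s):=T_G(s)=1+\alpha s+\beta s^2 .
\]
Replacing $X$ with $-X$ preserves both the assumptions and the list (\ref{four}), and it replaces $T(s)$ with $T(-s)$.

By (\ref{powers}), $T$ divides $T_{2G-G^2}$. Squaring the expansion of $1-F$ in (\ref{series}), we obtain
\[
T_{2G-G^2}(s)=-\sum_{i=1}^{s-1}T(i)T(s-i),\qquad s=1,2,\ldots
\]
Put $p=i(s-i)$. The summand equals $T(s)+(\alpha^2-2\beta+\alpha\beta s)p+\beta^2p^2$. The sums of $p$ and $p^2$ are $(s^3-s)/6$ and $(s^5-s)/30$. Hence
\[
T_{2G-G^2}(s)=(1-s)T(s)-\frac{s(s^2-1)}{30}\,W(s),
\]
where $W(s)=\beta^2s^2+5\alpha\beta s+\beta^2+5\alpha^2-10\beta$. Thus $T$ divides $(s^2-1)W$.

If $\beta=0$, this gives $T=1$, $1-s$, or $1+s$, which are the first three laws in (\ref{four}).

Let $\beta\ne0$. If $T(1)T(-1)\ne0$, then $W=\beta T$, so $\alpha=0$ and $\beta=11$. This is impossible, because it gives $F'(0)=\Lambda'(0)+11\Lambda'''(0)=-9/8$. By reflection, we may therefore assume that $T=(1+s)(1+\beta s)$. Then either $\beta=-1$, which is the fourth law in (\ref{four}), or
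\[
0=W(-1/\beta)=(2\beta-1)(3\beta-1).
\]
(These cubic solutions of $F^2=Q_2(D)F$ are known waves of the Kuramoto--Sivashinsky equation; see \cite{Er06} and the references there.)

It remains to exclude $T=(1+s)(1+s/r)$ for $r=2$ and $r=3$. We show that $P_{1,n}$ would have a non-real zero.

Since $\Lambda(\pi i+z)-1/z$ is holomorphic at $0$, (\ref{T}) relates the zeros of $T_H$ to the expansion of $H(\Lambda)$ at $\pi i$. Namely, suppose that $d=\deg T_H\ge2$ and
\[
H(\Lambda(\pi i+z))={\rm const}\cdot z^{-d-1}\exp\left(-az-\frac{bz^2}2+O(z^3)\right).
\]
Then $T_H$ is proportional to $s^d-das^{d-1}+\frac12d(d-1)(a^2-b)s^{d-2}+\ldots$. So its zeros have sum $da$ and sum of squares $da^2+d(d-1)b$.

For $H=G$ we have $d=2$, whence $a=-(r+1)/2$ and $b=(r-1)^2/4$. For $H=1-(1-G)^n$ we have $d=3n-1$, and both $a$ and $b$ are multiplied by $n$. In this case $T_H=P_{1,n}T$ vanishes at $-1$ and $-r$. By (\ref{series}), it also vanishes at $1,\ldots,n-1$, because $(1-F)^n=O(e^{-nx})$ as $x\to\infty$.

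Let $\sigma_1$ and $\sigma_2$ be the sum and the sum of squares of the other $2(n-1)$ zeros. Subtracting the known zeros, we find
\[
\begin{array}{lll}
r=2: & \sigma_1=-(n-1)(5n+3), & \sigma_2=(n-1)(26n^2+14n+15)/3,\\[1mm]
r=3: & \sigma_1=-(n-1)(13n+8)/2, & \sigma_2=(n-1)(124n^2+49n+60)/6 .
\end{array}
\]
Thus $\sigma_1^2-2(n-1)\sigma_2$ equals
\[
\frac{(n-1)^2(23n^2+62n-3)}3\qquad\mbox{or}\qquad\frac{(n-1)^2(11n^2+428n-48)}{12},
\]
respectively. Both numbers are positive. By the Cauchy--Schwarz inequality, the zeros cannot all be real, and the theorem is proved.

\paragraph{Proof of the Remark.}
If $F''-cF'+F(1-F)=0$, then (\ref{cf}) holds with $P_{2,2}=1+cs+s^2$ and $P_{1,2}=1-cs-s^2$. For $c\ge2$ both polynomials have only real zeros. Passing from $X$ to $\theta X+\mu$ replaces $s$ with $\theta s$, so different values of $c$ give different types.

\section{Proof of Theorem 5}

The poles of $F$ lie at the odd multiples of $\pi i$, which fixes location and scale. Hence different values of $w$ give different types.

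We have $F=G(\Lambda)$, where
\[
G=u^2(1-w+wu),\quad 1-G=(1-u)(1+u+wu^2),\quad G'=u(2-2w+3wu),
\]
and $T_G=(1+s)(1+ws/2)$ by (\ref{values}). For $0<w\le1/4$, the three displayed polynomials have only real zeros, none in $(0,1)$. Put $H=B_{k,n}\circ G$. By (\ref{H}), (\ref{values}), and Lemma 1, the $3n-1$ zeros of $T_H$ are real, and $-1$ is one of them.

We claim that $T_H(-\xi)=0$ for some $\xi\in[2,6]$. If $k\ge2$, then $H=O(u^4)$, and $T_H(-2)=0$ by (\ref{series}).

Let $k=1$. With $\eta=-e^x$, (\ref{series}) reads $F=\sum a_j\eta^j$ and $1-(1-F)^n=\sum b_j\eta^j$, where $a_j=(j-1)(1-wj/2)$ and $b_j=-T_H(-j)$ for $j\ge1$. We have $b_2=n(1-w)>0$. If $n=2$, then
\[
b_6=2a_6-2a_2a_4-a_3^2=-21w^2<0 .
\]
If $n\ge3$, then
\[
b_5=n\left(a_5-(n-1)a_2a_3\right)\le n(a_5-2a_2a_3)=-6nw^2<0 .
\]
In either case $T_H$ changes sign in $[-6,-2]$, which proves the claim.

Now (\ref{mgf}) gives, for $s=it$ and some real $c_j$,
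\[
\frac{\phi(t)}{\phi_{k,n}(t)}=\frac{T_G(s)}{T_H(s)}=\frac{1+ws/2}{1+s/\xi}\prod_{j=1}^{3(n-1)}\frac1{1-c_js} .
\]
The first factor equals $p+(1-p)/(1+s/\xi)$, where $p=w\xi/2\in(0,1)$. This is the ch.f. of $-\delta E_0/\xi$ with $P(\delta=0)=p$, and the proof is complete.

\section{Concluding Remarks}

When the coefficients are unknown, the $n$ identities of one sample size characterize the logistic type exactly as long as the shifts have fewer than $2(n-1)$ terms. At $2(n-1)$ terms, the minimum and the maximum of two logistic variables become solutions. At $3(n-1)$ terms, so does the median of three. For $n\ge3$ there are no other non-degenerate solutions below $4(n-1)$ terms. These three cannot be removed by adding further sample sizes or the analyticity assumptions of \cite{AYO12}.

We have not decided whether a fifth non-degenerate type has property $S_n$ for all $n$. By Theorems 3 and 4, it would come from deleting a finite set of at least three terms from the exponential series for $L$. It is also open whether Theorem 3(i) holds without the restriction on $m$.

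\end{document}
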